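# Subspace Tracking from Incomplete Streaming Data: Global Optimality without a Qualification Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace trackers built on the factored nuclear norm impute streaming data with little memory. Mardani, Mateos and Giannakis showed that they match the batch nuclear-norm estimator, provided the iterates remain bounded, become stationary, and satisfy a spectral qualification inequality. This paper removes all three provisos. The first- and second-order recursions are rescaled and given one extra scalar state that can raise the regularization weight. The resulting cost has no spurious second-order stationary points, for any rank bound $\rho$ and any pattern of misses. From almost every initialization, and without independence of the data, the iterates converge and the optimality gap vanishes at an explicit rate. The weight returns to its prescribed value once $\rho+1$ exceeds the stable rank of the batch residual, and this threshold is sharp. For incoherent rank-$r$ signals in noise sampled at rate $\pi$, $\rho\ge 4r/\pi$ suffices under an explicit sampling condition. Without the extra state, the recursions can fail in $\mathbb R^P$ with $\rho=P-1$, even when the batch solution has rank one.

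## I. Introduction

Traffic measurements, ratings and image sequences often arrive one vector at a time, with many entries missing. Nuclear-norm regularization is a well understood way to complete the resulting matrix, but it needs the whole record. A subspace tracker stores only a $P\times\rho$ factor and a few statistics. The price is a nonconvex problem, and it is natural to ask whether the tracker still finds the batch solution.

Mardani, Mateos and Giannakis [1] gave a conditional answer. Their Propositions 1 and 2 establish asymptotic stationarity for bounded i.i.d. data and a constant weight, assuming bounded iterates and a curvature or step-size condition. Their Proposition 3 gives optimality if the iterates become stationary and the spectral norm of the residual does not exceed the weight $\lambda_t$. They argue that this qualification inequality is plausible when $\lambda_t$ grows as $\sqrt t$, a regime where stationarity is supported only numerically. Relaxing the inequality is left there as an open problem.

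**Relation to prior work.** The analysis in [1] follows online dictionary learning [2]. Related work covers general surrogates, Markovian data and rates [3]–[5], but its guarantees for nonconvex costs concern stationarity. Trackers analyzed under a planted subspace model are surveyed in [6].

Rank-deficient second-order stationary points of factored convex problems are globally optimal [7], [8]. Sharp results for full-rank points require restricted isometry or strong convexity [9], [10], which entrywise sampling lacks. Results for matrix completion use random sampling, incoherence and an added penalty [11]. Without such structure, the guarantees reviewed in [10, Sec. 2.2] need $\rho\ge P$, or a random perturbation and $\rho\gtrsim\sqrt{2n}$. Here $n$ counts the observed entries, so it diverges along a stream. Spurious minima and barriers caused by misses appear in [12], [13].

Several tools used below are borrowed. The convex reformulation is from multi-task feature learning [14]. Optimizing over the weight is the idea behind the scaled Lasso [15] and the square-root matrix estimator [16], whose rank bound [16, Lemma 4] is a precursor of the counting argument in Proposition 2. The convergence proof combines perturbed-state averaging [17] with a Łojasiewicz argument as in [18]. Saddle avoidance follows the pathwise strategy of [19]; see also [20]. The passage from quadratic growth to gradient dominance is as in [21].

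**Contributions.** A scalar safeguard is shown to remove all spurious second-order points at every rank (Proposition 2). This yields the main result, Proposition 3, in which boundedness, stationarity and the asymptotic qualification inequality are conclusions, and optimality comes with rates. Proposition 4 bounds the required rank in the signal-plus-noise model of [1]. Proposition 5 shows that rescaling alone does not suffice.

*Notation:* A prime denotes transposition, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are spectral (Euclidean for vectors), Frobenius and nuclear. Positive constants $c,C$ may change between lines and do not depend on $t$.

## II. Preliminaries and Problem Statement

At time $t$, the entries indexed by $\omega_t\subseteq[P]:=\{1,\dots,P\}$ are observed. They are stored in $y_t\in\mathbb R^P$, whose other entries are zero. Let $\Omega$ be the diagonal $0/1$ matrix of a pattern $\omega$. Let $Y_t:=[y_1,\dots,y_t]$, and let $\mathcal P_t$ zero the unobserved entries of a $P\times t$ matrix.

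### A. The batch benchmark

With weight $\lambda_t=\beta\sqrt t$, the normalized batch problem is

$$
\text{(P1)}\qquad \min_X\ \Phi_t(X;\beta):=\frac1t\Big[\frac12\|\mathcal P_t(Y_t-X)\|_F^2+\beta\sqrt t\,\|X\|_*\Big].
$$

Write $\operatorname{gap}_t(X;\beta):=\Phi_t(X;\beta)-\min\Phi_t(\cdot;\beta)$.

The $\sqrt t$ scaling is the one recommended in [1, Remark 2]. Under it, a bounded factor $L$ gives ridge estimates of norm at most $\|L\|^2\|y_t\|/\lambda_t$, which vanish for bounded data. The variable to track is therefore $U=t^{-1/4}L$.

### B. A convex reformulation

For $S\succeq0$ and $\beta>0$, define the symmetric matrix

$$R_\omega(S,\beta):=\Omega(\beta I+\Omega S\Omega)^{-1}.$$

For $S=UU'$ and $R=R_\omega(S,\beta)$,

$$\|R\|\le\frac1\beta,\qquad \|RU\|\le\frac1{2\sqrt\beta},\qquad \mathrm dR=-R(\mathrm dS+\mathrm d\beta\,I)R. \tag{1}$$

Let $y=\Omega y$ and $w=Ry$. The ridge cost $\|y-\Omega Uz\|^2+\beta\|z\|^2$ is minimized at $z=U'w$, with residual $y-\Omega Uz=\beta w$ and value $\beta y'Ry$. Accordingly, set

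$$J_t(S,\beta):=\frac1t\sum_{\tau\le t}y_\tau'R_{\omega_\tau}(S,\beta)y_\tau+\operatorname{tr}S,$$

and let $X_t(S,\beta)$ have columns $SR_{\omega_\tau}(S,\beta)y_\tau$, $\tau\le t$.

**Lemma 1.** *One has $\Phi_t(X_t(S,\beta);\beta)\le\frac\beta2J_t(S,\beta)$ and $\min_X\Phi_t(X;\beta)=\frac\beta2\min_{S\succeq0}J_t(S,\beta)$.*

*Proof.* Every factorization $X=UZ$ satisfies $2\sqrt t\,\|X\|_*\le t\|U\|_F^2+\|Z\|_F^2$. A suitably scaled singular value decomposition gives equality. Substitute this bound into (P1) and minimize over the columns of $Z$. ∎

## III. Safeguarded Online Rank Minimization

Fix a rank bound $\rho\ge1$ and a target weight $\beta_0>0$. The algorithms can also exploit a known noise floor $\sigma\ge0$ and a bound $\pi\in(0,1]$ on the sampling rate. The choice $\sigma=0$ is always admissible. Require $\alpha:=\pi\sigma^2/\beta_0^2<1$, and put

$$k:=(1-\alpha)(\rho+1).$$

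The variables are $\theta=(U,b)\in\mathbb R^{P\times\rho}\times\mathbb R$, and the working weight is $\beta=\beta_0+b^2$. With $R=R_{\omega_t}(UU',\beta)$ and $R_0=R_{\omega_t}(UU',\beta_0)$, the instantaneous cost is

$$\psi_t(\theta):=y_t'Ry_t+\sigma^2\operatorname{tr}(R_0-R)+\|U\|_F^2+kb^2.$$

The step sizes are $\gamma_t=(t+t_0)^{-a}$, with $t_0\ge1$. At time $t$, evaluate the following at $(U,b)=\theta[t-1]$:

$$w=Ry_t,\qquad z=U'w,\qquad G=-\tfrac12\nabla_U\psi_t=wz'-U+\sigma^2(R_0^2-R^2)U.$$

Both algorithms update the *safeguard* $b$ by the gradient step

$$b[t]=(1-\gamma_t)b+\frac{\gamma_t}{k}\,b\,\big(\|w\|^2-\sigma^2\operatorname{tr}R^2\big). \tag{2}$$

### A. Alternating recursive least squares

Let $u_p'$ and $g_p'$ be the rows of $U$ and $G$. **Algorithm 1** starts from $\theta[0]$ and $\rho\times\rho$ matrices $H_p[0]\succ0$. It combines (2) with

$$
\begin{aligned}
H_p[t]&=(1-\gamma_t)H_p[t-1]+\gamma_t\big(\mathbb 1\{p\in\omega_t\}zz'+\beta I\big),\\
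u_p[t]&=u_p+\gamma_t\beta H_p[t]^{-1}g_p,\qquad p\in[P].
\end{aligned} \tag{3}
$$

Since $\beta w=y_t-\Omega Uz$, the vectors $s_p:=H_pu_p$ obey

$$s_p[t]=(1-\gamma_t)s_p[t-1]+\gamma_t\big(y_{p,t}z+\beta\sigma^2U'(R_0^2-R^2)e_p\big), \tag{4}$$

where $e_p$ is the $p$th coordinate vector. For $b=0$, this is the second-order recursion of [1] with sums replaced by weighted averages.

### B. Stochastic-gradient updates

**Algorithm 2** combines (2) with

$$U[t]=U+\gamma_tG. \tag{5}$$

For $b=0$, this is the rescaled form of the unaccelerated first-order recursion of [1].

**Remark 1 (Computational cost).** Let $N_\beta=(\beta I+U'\Omega U)^{-1}$. Then $z=N_\beta U'y_t$, $R^2U=\Omega UN_\beta^2$, and $\operatorname{tr}R^2=(|\omega_t|-\rho)/\beta^2+\operatorname{tr}N_\beta^2$. Algorithm 1 therefore takes $O(P\rho^3)$ operations per datum and $O(P\rho^2)$ memory. Algorithm 2 takes $O(P\rho+|\omega_t|\rho^2+\rho^3)$ operations and $O(P\rho+\rho^2)$ memory.

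## IV. Performance Guarantees

For the analysis only, collect the pairs $\mathbb 1\{\omega_t=\omega\}\,(1,y_ty_t')$, $\omega\subseteq[P]$, in a vector $\xi_t$. The assumptions are as follows.

- **(B1)** For some $\nu\in(0,1]$ and $\bar\xi=(f^\omega,\Sigma^\omega)_\omega$, one has $\frac1t\sum_{\tau\le t}\xi_\tau=\bar\xi+O(t^{-\nu})$. Also, $\|y_t\|=O(t^\epsilon)$ for every $\epsilon>0$, and $1-\nu/2<a\le1$.
- **(B2)** $\Sigma^\omega\succeq\sigma^2f^\omega\Omega$ for all $\omega$, and $\sum_\omega f^\omega\Omega\preceq\pi I$.

Neither assumption involves the iterates, and (B2) is automatic for $\sigma=0$, $\pi=1$. Data that are i.i.d. with all moments finite satisfy (B1) almost surely for every $\nu<1/2$, so any $a\in(3/4,1]$ is allowed. This includes the bounded data of [1] and Gaussian data. Functions of finite irreducible Markov chains and periodic streams are also covered. The misses may depend on the data.

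"Almost every initialization" refers to Lebesgue measure on $\theta[0]$ and, for Algorithm 1, on the $H_p[0]$. For a random stream, drawing these independently from a density makes the results hold with probability one.

The limit of $J_t$ is $J(S,\beta):=\sum_\omega\langle R_\omega(S,\beta),\Sigma^\omega\rangle+\operatorname{tr}S$. By (1) and (B1), uniformly over $S\succeq0$ and $\beta\ge\beta_0$,

$$|J_t-J|+\|\nabla_S(J_t-J)\|_F=O(t^{-\nu}). \tag{6}$$

The time average of $\psi_t$ tends to $\Psi(U,b):=F(UU',\beta_0+b^2)$, where

$$
\begin{aligned}
F(S,\beta):={}&\sum_\omega\big\langle R_\omega(S,\beta),\Sigma^\omega-\sigma^2f^\omega\Omega\big\rangle+\sigma^2\sum_\omega f^\omega\operatorname{tr}R_\omega(S,\beta_0)\\
&+\operatorname{tr}S+k(\beta-\beta_0).
\end{aligned}
$$

Matrix inversion is operator convex, so (B2) makes $F$ jointly convex. Moreover, $F(\cdot,\beta_0)=J(\cdot,\beta_0)$. By (1), $\nabla_SF=I-M$ and $\partial_\beta F=k-\operatorname{tr}B$, with

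$$
\begin{aligned}
B(S,\beta)&:=\sum_\omega R_\omega(S,\beta)\,(\Sigma^\omega-\sigma^2f^\omega\Omega)\,R_\omega(S,\beta)\succeq0,\\
M(S,\beta)&:=B+\sigma^2\sum_\omega f^\omega R_\omega(S,\beta_0)^2\preceq B+\alpha I.
\end{aligned} \tag{7}
$$

Let $F^*$ be the minimum of $F$ over $S\succeq0$, $\beta\ge\beta_0$. Let $\Gamma_t:=\sum_{\tau\le t}\gamma_\tau$, which grows as $t^{1-a}$ for $a<1$ and as $\log t$ for $a=1$.

### A. Convergence analysis of both algorithms

**Proposition 1.** *Under (B1), the iterates $\theta[t]$ of either algorithm converge from every initialization to a stationary point $\theta_\infty$ of $\Psi$, and $\Psi(\theta[t])-\Psi(\theta_\infty)\le C/\Gamma_t$. For almost every initialization, $\nabla^2\Psi(\theta_\infty)\succeq0$.*

The proof in Appendix A has four steps. It bounds the iterates (S1), averages out the data by a change of variables (S2), shows that the transformed path has finite length (S3), and confines the paths attracted by saddles to a null set (S4).

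### B. Absence of spurious points

**Proposition 2.** *Under (B2), for every $\rho\ge1$, each point with $\nabla\Psi=0$ and $\nabla^2\Psi\succeq0$ satisfies $M\preceq I$ and $\Psi=F^*$.*

*Proof.* Stationarity gives $MU=U$ and $b(k-\operatorname{tr}B)=0$. If $b=0$, then $0\le\partial_b^2\Psi=2(k-\operatorname{tr}B)$. Hence $\operatorname{tr}B\le k$ in all cases.

Suppose $Uq=0$ for a unit vector $q$. For any $v$, replacing $U$ by $U+svq'$ changes $UU'$ by $s^2vv'$. The second-order condition gives $v'(I-M)v\ge0$.

Suppose instead that $U$ has rank $\rho$. Then $M$ has at least $\rho$ eigenvalues equal to one. If another eigenvalue exceeded one, the $\rho+1$ largest would sum to more than $\rho+1$. By (7), that sum is at most $\operatorname{tr}B+(\rho+1)\alpha\le\rho+1$, a contradiction.

Thus $I-M\succeq0$, $(I-M)UU'=0$, $k-\operatorname{tr}B\ge0$ and $(\beta-\beta_0)(k-\operatorname{tr}B)=0$. These are the optimality conditions for the convex function $F$. ∎

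### C. Optimality

Put $S[t]=U[t]U[t]'$, $\beta[t]=\beta_0+b[t]^2$ and $X[t]=X_t(S[t],\beta[t])$. As in [1, Prop. 3], $X[t]$ imputes the whole window with the current subspace. Let $X^{\rm on}[t]$ instead collect the one-pass estimates $Uz$ formed at times $1,\dots,t$. Define

$$\kappa(\beta):=\min\{\operatorname{tr}B(S,\beta):\ S\succeq0\text{ minimizes }J(\cdot,\beta)\}.$$

**Proposition 3 (Main result).** *Under (B1) and (B2), the following hold for almost every initialization of either algorithm.*

*(a) If $\kappa(\beta_0)<(1-\alpha)(\rho+1)$, then $\beta[t]\to\beta_0$ and*
$$\operatorname{gap}_t(X[t];\beta_0)=O(1/\Gamma_t).$$

*(b) If $\sigma=0$, then for every $\rho\ge1$,*
$$\operatorname{gap}_t(X[t];\beta[t])=O(1/\Gamma_t).$$
*Moreover, $\lim\beta[t]\le\beta$ for every $\beta\ge\beta_0$ with $\kappa(\beta)<\rho+1$.*

*(c) In both cases the qualification inequality holds asymptotically:*
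$$\limsup_{t\to\infty}\frac{\|\mathcal P_t(Y_t-X[t])\|}{\beta[t]\sqrt t}\le1.$$
*The corresponding gap of $X^{\rm on}[t]$ also tends to zero.*

*(d) In case (a), let $a<1$. Suppose a minimizer $S_*$ of $J(\cdot,\beta_0)$ satisfies $\nabla_S^2J(S_*,\beta_0)\succ0$ and $S_*+I-M(S_*,\beta_0)\succ0$. Then $\operatorname{gap}_t(X[t];\beta_0)=O(t^{-2d})$ for every $d<a+\nu-1$.*

The proof is in Appendix B. By (b), the tracker with $\sigma=0$ always reaches the regularization path of (P1), and a small rank bound can only increase the weight. For i.i.d. data, the exponent in (d) approaches one as $a\to1$. The first condition in (d) holds if $\sigma>0$ and each pair of rows is observed together with positive frequency. The second is strict complementarity.

**Remark 2 (Meaning of $\kappa$).** Let $\sigma=0$, and let $\hat X_t$ solve (P1). Its residual is unique by strict convexity of the fitting term. By Lemma 1, this residual is generated by a minimizer of $J_t(\cdot,\beta)$. These minimizers are bounded, and by (6) their cluster points minimize $J(\cdot,\beta)$. The gradient of a smooth convex function is constant on its set of minimizers over a convex set [22]. Hence

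$$\kappa(\beta)=\lim_{t\to\infty}\|\mathcal P_t(Y_t-\hat X_t)\|_F^2/\lambda_t^2\le P.$$

When $\hat X_t\ne0$, the residual has spectral norm $\lambda_t$, so this ratio is its stable rank. For $\sigma>0$, $\kappa(\beta_0)$ omits the contribution of the noise floor.

**Remark 3 (Sharpness).** The condition $\kappa(\beta_0)<\rho+1$ for $\sigma=0$ cannot be weakened to $\le$. Let a fully observed stream cycle through $\rho+1$ orthonormal vectors, and take $\beta_0<(\rho+1)^{-1/2}$. Singular value thresholding gives a batch solution of rank $\rho+1$, and $\kappa(\beta_0)=\rho+1$. By strong convexity, every rank-$\rho$ matrix has gap at least $\frac12((\rho+1)^{-1/2}-\beta_0)^2-o(1)$.

## V. Two Data Models

### A. Low-rank signals in noise

Let $y_t=\Omega_t(x_t+v_t)$ be i.i.d., where $x_t$, $v_t$ and $\omega_t$ are independent and all moments are finite. Entries are observed independently with probability $\pi$. The noise has zero mean and covariance $\sigma^2I$. The matrix $\Sigma_x=\mathbb E[x_tx_t']$ has rank $r$, and the projector $\Pi$ onto its range satisfies $\Pi_{pp}\le\mu r/P$. Then (B2) holds. Put $\chi:=\mu r/(\pi P)$ and $N:=\operatorname{tr}\Sigma_x^{1/2}$.

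**Proposition 4.** *If $\alpha(1+\chi)\le1$, then*
$$\kappa(\beta_0)\le\frac r\pi\Big(1+\frac\alpha4+\frac{\mu N}{P\beta_0}\Big).$$

The proof is in Appendix C. For example, take $\beta_0^2=2\pi\sigma^2>0$, which asymptotically gives $\sqrt2$ times the weight in [1, Remark 2]. Let $\mathrm{SNR}:=\operatorname{tr}\Sigma_x/(P\sigma^2)$, and suppose

$$\pi P\ge\mu^2r\max\{1,\mathrm{SNR}\}.$$

Since $N^2\le r\operatorname{tr}\Sigma_x$, Proposition 4 gives $\kappa(\beta_0)<2r/\pi$. Proposition 3(a) therefore applies whenever $\rho\ge4r/\pi$.

### B. A stream on which the safeguard is needed

Let $P\ge3$ and $\sigma=0$. Let $y_t=\Omega_t\mathbf 1$, where $\omega_t$ cycles through $[P]$ and its $P$ subsets of size $P-1$. Setting $b[0]=0$ disables the safeguard, because (2) then keeps $b$ at zero.

**Proposition 5.** *For all sufficiently small $\beta_0$:*

*(a) (P1) has a rank-one solution whenever $P+1$ divides $t$, and $\kappa(\beta_0)<2$. Thus Proposition 3(a) applies for every $\rho\ge1$.*

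*(b) With $b\equiv0$, $\rho=P-1$ and $t_0$ large, each algorithm has a nonempty open set of initializations for which $\liminf_t\operatorname{gap}_t(X[t];\beta_0)>0$.*

The proof is in Appendix D.

## VI. Concluding Summary

After rescaling and adding one scalar state, both trackers attain the batch nuclear-norm optimum without any hypothesis on their iterates. The rank sufficient for a prescribed weight is determined by the batch residual.

The rates are asymptotic, and their constants depend on the stream and the initialization. The accelerated and tensor recursions of [1] are not covered. It also remains open whether a safeguard of this kind can reduce $r/\pi$ to a constant multiple of $r$.

## Appendix

### A. Proof of Proposition 1

Let $\eta=(\theta,H_1,\dots,H_P)$ be the state, omitting the $H_p$ for Algorithm 2. It ranges over the open convex set $\mathcal X$ where all $H_p\succ0$. Each update is an analytic map $T_t:\mathcal X\to\mathcal X$.

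The partial sums of $\xi_t-\bar\xi$ are $O(t^{1-\nu})$. Summation by parts gives

$$\varepsilon_t:=\sum_{\tau>t}\gamma_\tau(\xi_\tau-\bar\xi)=O(t^{1-\nu-a}),\qquad \varepsilon_{t-1}-\varepsilon_t=\gamma_t(\xi_t-\bar\xi).$$

Fix $d\in(1-a,\,a+\nu-1)$. This interval is nonempty by (B1).

**(S1) Boundedness.** Suppose a nonnegative sequence satisfies

$$n_t\le(1-\gamma_t)n_{t-1}+C\gamma_t(1+\|y_t\|^2). \tag{8}$$

Write $C(1+\|y_t\|^2)=l(\xi_t)$ with $l$ linear. Then $\tilde n_t=n_t+l(\varepsilon_t)$ obeys $\tilde n_t\le(1-\gamma_t)\tilde n_{t-1}+\gamma_tl(\bar\xi+\varepsilon_{t-1})$. Hence $n_t$ is bounded.

By (1), (2) and the boundedness of $|b|/\beta^2$, inequality (8) holds for $|b[t]|$. Thus $\beta[t]$ is bounded. By (1), inequality (8) then holds for the norms of $H_p$ in (3), $s_p$ in (4), and $U$ in (5). Finally, the eigenvalues of $H_p[t]$ are at least $\min\{\beta_0,\lambda_{\min}(H_p[0])\}$, so $u_p=H_p^{-1}s_p$ is bounded. Every orbit therefore stays in a compact subset of $\mathcal X$.

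**(S2) Averaging.** Let $K(\eta)$ be block diagonal, with block $1/(2k)$ for $b$. Its block for $u_p$ is $\frac\beta2H_p^{-1}$ in Algorithm 1 and $\frac12I$ in Algorithm 2. Expanding $H_p[t]^{-1}$ about $H_p[t-1]^{-1}$ gives

$$T_t(\eta)=\eta+\gamma_th(\eta,\xi_t)+\gamma_t^2r_t(\eta).$$

The field $h$ has components $-K\nabla\psi_t$ and $\mathbb 1\{p\in\omega_t\}zz'+\beta I-H_p$. On compact sets, the $C^1$ norms of $h(\cdot,\xi_t)$ and $r_t$ are bounded by polynomials in $\|y_t\|$. They are thus $O(t^\epsilon)$ for every $\epsilon>0$.

The field is affine in $\xi$. Write $h(\eta,\xi)=\bar h(\eta)+A(\eta)(\xi-\bar\xi)$, where $A$ is analytic and

$$\bar h(\eta)=\big(-K(\eta)\nabla\Psi(\theta),\ (\bar H_p(\theta)-H_p)_p\big),\qquad \bar H_p(\theta)\succeq\beta_0I.$$

Define $V_t(\eta):=\eta+A(\eta)\varepsilon_t$. On any compact set and for large $t$, direct substitution gives

$$V_t\circ T_t=V_{t-1}+\gamma_t\big(\bar h\circ V_{t-1}+\zeta_t\big), \tag{9}$$

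where

$$\zeta_t=\bar h-\bar h\circ V_{t-1}+\gamma_tr_t+\gamma_t^{-1}(A\circ T_t-A)\varepsilon_t.$$

On compact convex sets, $T_t-\mathrm{id}$ is $O(\gamma_tt^\epsilon)$ in $C^1$. Since $d<a+\nu-1\le a$, both $V_t-\mathrm{id}$ and $\zeta_t$ are $O(t^{-d})$ in $C^1$ there.

**(S3) Convergence.** Let $\tilde\theta_t$ be the $\theta$-component of $V_t(\eta[t])$. Along the orbit, $cI\preceq K\preceq CI$. By (9), Taylor's formula and Young's inequality, for large $t$,

$$\Psi(\tilde\theta_t)\le\Psi(\tilde\theta_{t-1})-c\gamma_t\|\nabla\Psi(\tilde\theta_{t-1})\|^2+C\gamma_tt^{-2d}. \tag{10}$$

Put $\delta_t=\|\nabla\Psi(\tilde\theta_{t-1})\|+t^{-d}$ and $m_t=(C+1)\sum_{\tau>t}\gamma_\tau\tau^{-2d}=O(t^{1-a-2d})$. The sequence $\Psi(\tilde\theta_t)+m_t$ eventually decreases strictly to a limit $\Psi_\infty$. With $E_t:=\Psi(\tilde\theta_t)+m_t-\Psi_\infty>0$,

$$E_{t-1}-E_t\ge c\gamma_t\delta_t^2,\qquad\|\tilde\theta_t-\tilde\theta_{t-1}\|\le C\gamma_t\delta_t. \tag{11}$$

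The Łojasiewicz inequality [23] states that near any point $\theta_*$, a real-analytic $\Psi$ satisfies $|\Psi-\Psi(\theta_*)|^\ell\le C\|\nabla\Psi\|$ for some $\ell\in(0,1)$. The cluster set of $\tilde\theta_t$ is compact, and $\Psi=\Psi_\infty$ on it. A finite cover gives one exponent $\ell$ valid for all large $t$.

Increase $\ell<1$ until $\ell(a+2d-1)\ge d$, which is possible because $d>1-a$. Then $m_{t-1}^\ell=O(t^{-d})$, so $E_{t-1}^\ell\le C\delta_t$. By concavity and (11),

$$E_{t-1}^{1-\ell}-E_t^{1-\ell}\ge(1-\ell)E_{t-1}^{-\ell}(E_{t-1}-E_t)\ge c\gamma_t\delta_t.$$

Hence $\sum\gamma_t\delta_t<\infty$, and $\tilde\theta_t$ and $\theta[t]$ converge to a common limit $\theta_\infty$. This limit is stationary because $\sum\gamma_t=\infty$. The remaining components of (9) give $H_p[t]\to\bar H_p(\theta_\infty)$.

For large $t$, $E_{t-1}\le E_{t-1}^\ell\le C\delta_t$. Then (11) gives $1/E_t\ge1/E_{t-1}+c\gamma_t$, so $E_t=O(1/\Gamma_t)$. The stated rate follows because $\|\theta[t]-\tilde\theta_t\|=O(t^{-d})=o(1/\Gamma_t)$.

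**(S4) Saddle avoidance.** First, preimages of null sets under $T_t$ are null. To see this, evaluate the Jacobian at $U=0$, $H_p=\beta I$. It is block triangular in the order $(U,b,H)$, with the following diagonal blocks.

- The $U$-block is left multiplication by $(1-\gamma_t)I+\gamma_t[ww'+\sigma^2(R_0^2-R^2)]\succ0$.
- The $b$-block tends to $1-\gamma_t>0$ as $b\to\infty$.
- The $H$-block is $(1-\gamma_t)I$.

The Jacobian determinant is thus a nonzero analytic function on the connected set $\mathcal X$. So $T_t$ is a local diffeomorphism outside a null set, which proves the claim.

Now let $\bar h(\eta_*)=0$, and suppose $\nabla^2\Psi(\theta_*)$ has a negative eigenvalue. The matrix $\Lambda=D\bar h(\eta_*)$ is block triangular. Its $\theta$-block $-K\nabla^2\Psi$ is similar to $-K^{1/2}\nabla^2\Psi K^{1/2}$, so $\Lambda$ has a positive eigenvalue.

Split the space into $\Lambda$-invariant subspaces $W_+\ne\{0\}$ and $W_-$, for the eigenvalues with positive and nonpositive real parts. Choose $c_0>0$ and an inner product making them orthogonal, such that

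$$\langle\Lambda v,v\rangle\ge4c_0\|v\|^2\ \text{ on }W_+,\qquad \langle\Lambda v,v\rangle\le c_0\|v\|^2\ \text{ on }W_-.$$

Take a small closed ball $\mathcal N$ about $\eta_*$ and any sufficiently large $t_1$. Consider two orbits that remain in $\mathcal N$ from time $t_1$ on. By (9), the difference $\Delta_t$ of their images under $V_t$ satisfies

$$\|\Delta_t-(I+\gamma_t\Lambda)\Delta_{t-1}\|\le\tfrac12c_0\gamma_t\|\Delta_{t-1}\|.$$

The map $I+\gamma_t\Lambda$ multiplies norms by at least $1+4c_0\gamma_t$ on $W_+$ and by at most $1+2c_0\gamma_t$ on $W_-$. Therefore

$$\|\Delta_t^+\|-\|\Delta_t^-\|\ge(1+3c_0\gamma_t)\big(\|\Delta_{t-1}^+\|-\|\Delta_{t-1}^-\|\big).$$

Since $\Delta_t$ is bounded and $\sum\gamma_t=\infty$, necessarily $\|\Delta_{t_1}^+\|\le\|\Delta_{t_1}^-\|$. Thus $V_{t_1}$ maps the states trapped in $\mathcal N$ into a Lipschitz graph over a subset of $W_-$. As $V_{t_1}$ is bi-Lipschitz on $\mathcal N$, these states form a null set. So does its preimage under $T_{t_1}\circ\dots\circ T_1$.

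The interiors of countably many such balls cover all these equilibria. An orbit converging to one of them is eventually trapped in one of the balls. A countable union over the balls and over $t_1$ completes the proof. ∎

### B. Proof of Proposition 3

By Propositions 1 and 2, for almost every initialization $(S[t],\beta[t])$ converges to a minimizer $(S_\infty,\beta_\infty)$ of $F$, and

$$0\le F(S[t],\beta[t])-F^*=O(1/\Gamma_t). \tag{12}$$

Note also that $t^{-\nu}=o(1/\Gamma_t)$.

Suppose that $\beta_1=\beta_0$, or that $\sigma=0$ and $\beta_1\ge\beta_0$. Then $F(\cdot,\beta_1)$ and $J(\cdot,\beta_1)$ differ by a constant. Convexity at a minimizer $S_1$ attaining $\kappa(\beta_1)$ gives, for all $S\succeq0$ and $\beta\ge\beta_0$,

$$F(S,\beta)\ge F(S_1,\beta_1)+(k-\kappa(\beta_1))(\beta-\beta_1). \tag{13}$$

*(a)* Taking $\beta_1=\beta_0$ in (13) shows that $F^*=\min J(\cdot,\beta_0)$. With (12), it also gives $\beta[t]-\beta_0=O(1/\Gamma_t)$. By (1), $|F(S,\beta)-J(S,\beta)|\le C(\beta-\beta_0)$. Lemma 1, (6) and (12) now yield

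$$\Phi_t(X[t];\beta_0)\le\Phi_t(X[t];\beta[t])\le\tfrac12\beta_0F^*+O(1/\Gamma_t).$$

Lemma 1 and (6) also give $\min\Phi_t(\cdot;\beta_0)=\frac12\beta_0F^*+O(t^{-\nu})$.

*(b)* Here $F=J+k(\beta-\beta_0)$, so

$$J(S[t],\beta[t])-\min_SJ(S,\beta[t])\le F(S[t],\beta[t])-F^*.$$

The rate follows from Lemma 1, (6) and (12). If $\kappa(\beta_1)<k$, evaluating (13) at $(S_\infty,\beta_\infty)$ gives $\beta_\infty\le\beta_1$.

*(c)* The residual $D_t=\mathcal P_t(Y_t-X[t])$ has columns $\beta[t]R_{\omega_\tau}(S[t],\beta[t])y_\tau$. Hence $D_tD_t'/(t\beta[t]^2)$ tends to $\sum_\omega R_\omega\Sigma^\omega R_\omega$, evaluated at $(S_\infty,\beta_\infty)$. This matrix equals $M$ when $\sigma=0$ or $\beta_\infty=\beta_0$, and $M\preceq I$ by Proposition 2.

The $\tau$th columns of $X^{\rm on}[t]$ and $X[t]$ differ by at most $C\|\theta[\tau-1]-\theta[t]\|\,\|y_\tau\|$. Since $\theta[t]$ converges and $\|Y_t\|_F^2=O(t)$, the matrices differ by $o(\sqrt t)$ in Frobenius norm. As $\|\cdot\|_*\le\sqrt P\|\cdot\|_F$, their costs differ by $o(1)$.

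*(d)* It suffices to treat $d>1-a$. Convexity and the Hessian condition make $S_*$ unique, so $S_\infty=S_*$. Let $Q$ project onto the range of $S_*$. Complementarity and the second hypothesis give $I-M(S_*,\beta_0)\succeq c(I-Q)$. Also, $\partial_\beta F\ge c$ near $(S_*,\beta_0)$. Thus, for $\theta$ near $\theta_\infty$ and $S=UU'$,

$$e(\theta):=\Psi(\theta)-F^*\ge c\big(\|(I-Q)U\|_F^2+\|S-S_*\|_F^2+b^2\big).$$

Write $QU=(QSQ)^{1/2}O$ with $OO'=Q$. Then $\theta_*=(S_*^{1/2}O,0)$ minimizes $\Psi$. The matrix square root is locally Lipschitz on positive definite matrices, applied here on the range of $Q$. Hence

$$\|\theta-\theta_*\|^2\le Ce(\theta).$$

For small $e(\theta)$, Taylor expansion at $\theta_*$ gives

$$\langle\nabla\Psi(\theta),\theta-\theta_*\rangle=2e(\theta)+O(\|\theta-\theta_*\|^3)\ge e(\theta).$$

Consequently $e(\theta)\le C\|\nabla\Psi(\theta)\|^2$, and (10) becomes

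$$e(\tilde\theta_t)\le(1-c\gamma_t)e(\tilde\theta_{t-1})+C\gamma_tt^{-2d}.$$

Since $t\gamma_t\to\infty$, induction gives $e(\tilde\theta_t)=O(t^{-2d})$. Thus $\theta[t]$ is within $O(t^{-d})$ of a minimizer of $\Psi$. It follows that $\|S[t]-S_*\|_F=O(t^{-d})$, while $\beta[t]-\beta_0$ and $J(S[t],\beta_0)-F^*$ are $O(t^{-2d})$.

Let $\hat S_t$ minimize $J_t(\cdot,\beta_0)$. By (6), $\hat S_t\to S_*$ and

$$c\|\hat S_t-S_*\|_F^2\le J(\hat S_t,\beta_0)-F^*\le Ct^{-\nu}\|\hat S_t-S_*\|_F.$$

So $\|\hat S_t-S_*\|_F=O(t^{-\nu})$. Using (6) again and $d<\nu$,

$$J_t(S[t],\beta_0)-J_t(\hat S_t,\beta_0)\le J(S[t],\beta_0)-F^*+Ct^{-\nu}\|S[t]-\hat S_t\|_F=O(t^{-2d}).$$

Lemma 1 completes the proof, since $J_t$ is nonincreasing in $\beta$ and $\beta[t]-\beta_0=O(t^{-2d})$. ∎

### C. Proof of Proposition 4

Write $\beta=\beta_0$, let $S$ minimize $J(\cdot,\beta)$, and put $R=R_\omega(S,\beta)$ and $w=Rx$. Then $B=\mathbb E[ww']$. Optimality gives $B\preceq M\preceq I$ and $\langle M,S\rangle=\operatorname{tr}S$.

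Write $x=\Sigma_x^{1/2}g$ with $\mathbb E[gg']=\Pi$. Then

$$V:=\mathbb E[x'w]=\beta\operatorname{tr}B+\langle S,B\rangle\le\tfrac12\langle\Sigma_x^{1/2},\Pi+B\rangle\le N.$$

In the spirit of the dual certificates of [24], take $w_0=\Omega g/(\pi\sqrt{1+\chi})$. Independent sampling gives

$$\mathbb E[w_0w_0']=\frac{\Pi+(\pi^{-1}-1)\operatorname{diag}\Pi}{1+\chi}\preceq I-\frac{I-\Pi}{1+\chi}.$$

It also gives $\mathbb E\|w_0\|^2\le r/\pi$ and $2\mathbb E[x'w_0]=2N/\sqrt{1+\chi}\ge2V-\chi N$.

Since $w_0$ is supported on $\omega$, one has $x'Rx\ge2x'w_0-\beta\|w_0\|^2-w_0'Sw_0$. Take expectations, rearrange, and use $\operatorname{tr}S-\langle S,B\rangle=\sigma^2\mathbb E\langle S,R^2\rangle$ to obtain

$$\beta\operatorname{tr}B\le\chi N+\frac{\beta r}\pi+\sigma^2\mathbb E\langle S,R^2\rangle-\frac{\langle S,I-\Pi\rangle}{1+\chi}. \tag{14}$$

Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $\Omega S\Omega$, so that $\langle S,R^2\rangle=\sum_js_j/(\beta+s_j)^2$. Each of the first $r$ terms is at most $1/(4\beta)$. Since $\Omega\Pi S^{1/2}$ has rank at most $r$, the Eckart–Young theorem gives $\sum_{j>r}s_j\le\|\Omega(I-\Pi)S^{1/2}\|_F^2$. Therefore

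$$\sigma^2\mathbb E\langle S,R^2\rangle\le\frac{\sigma^2r}{4\beta}+\alpha\langle S,I-\Pi\rangle.$$

Substitute this in (14), use $\alpha\le1/(1+\chi)$, and divide by $\beta$. ∎

### D. Proof of Proposition 5

Let $\mathbb E$ denote the average over the $P+1$ patterns.

*(a)* At $S=s\mathbf 1\mathbf 1'$,

$$M=\mathbb E\big[\Omega\mathbf 1\mathbf 1'\Omega/(\beta_0+s|\omega|)^2\big].$$

This matrix has nonnegative entries and equal row sums. For small $\beta_0$, the row sum exceeds one at $s=0$ and tends to zero as $s\to\infty$. Choose $s>0$ making it one. Then $M\mathbf 1=\mathbf 1$ and $M\preceq I$, so $S$ minimizes $J(\cdot,\beta_0)$.

Since $|\omega|\ge P-1$, one has $\operatorname{tr}M\le\mathbf 1'M\mathbf 1/(P-1)=P/(P-1)<2$. When $P+1$ divides $t$, $J_t=J$, and Lemma 1 gives a rank-one solution.

*(b)* Let $\mathcal U$ be the open set of rank-$(P-1)$ matrices $U$ whose left null space contains an entrywise positive unit vector. Every $U$ in its closure has a unit left null vector $n\ge0$. On the boundary, $n$ can be chosen with a zero entry. Indeed, if $n>0$ there, the left null space has dimension at least two, and one can move $n$ within it until an entry vanishes.

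The ridge formula gives

$$\beta_0y'R_\omega y\ge\operatorname{dist}^2(y,\operatorname{range}\Omega U),$$

with equality in the limit $\beta_0\to0$. If $n$ is supported on $\omega$, this squared distance is at least $(n'\mathbf 1)^2\ge1$. On the boundary of $\mathcal U$, two patterns contain the support of $n$. Hence $\beta_0\Psi(U,0)\ge2/(P+1)$ there.

Choose $U_0\in\mathcal U$ with $(n'\mathbf 1)^2<2$. Any $P-1$ rows of $U_0$ are linearly independent. Thus $\beta_0\Psi(U_0,0)\to(n'\mathbf 1)^2/(P+1)$ as $\beta_0\to0$. Fix a small $\beta_0<(P+1)^{-2}$ and a constant $c_1$ such that

$$\beta_0\Psi(U_0,0)<c_1<\frac2{P+1}.$$

The set $\mathcal C=\{U\in\overline{\mathcal U}:\beta_0\Psi(U,0)\le c_1\}$ is compact and lies at a positive distance from the complement of $\mathcal U$.

Start in a small ball about $U_0$, with $H_p[0]$ near $\beta_0I$ for Algorithm 1. The stream is bounded and periodic, so the bounds in (S1) are uniform in $t_0$ and $\|\varepsilon_{t-1}\|\le C\gamma_t$. For large $t_0$, (10) therefore holds from $t=1$, with $\gamma_t^2$ in place of $t^{-2d}$ and constants independent of $t_0$. Consequently,

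$$\sup_t\Psi(U[t],0)\le\Psi(U[0],0)+C\Big(\gamma_1+\sum_t\gamma_t^3\Big),$$

and every step has length $O(\gamma_1)$. Both error terms vanish as $t_0\to\infty$. By induction, $U[t]\in\mathcal C$ for all $t$.

Each fully observed column of $X[t]$ then has squared residual at least one. Hence $\liminf_t\Phi_t(X[t];\beta_0)\ge1/(2(P+1))$. On the other hand, Lemma 1 with $S=\mathbf 1\mathbf 1'$ gives $\min\Phi_t(\cdot;\beta_0)\le\beta_0(P+1)/2$, which is strictly smaller. ∎
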